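# Uniform Validity of the Dimension Test in Covariance Reducing Models with Four or More Populations

Claude

*Autonomous unpublished manuscript*

## Summary

The dimension of a covariance reducing model is tested by referring a likelihood ratio statistic to a chi-squared distribution. The usual justification fails when some directions of heterogeneity are weak or absent. We prove that, with four or more normal populations, the chi-squared distribution is nevertheless an asymptotic upper bound, uniformly over the entire null hypothesis. The numbers of variables and populations are fixed, and the sample sizes may diverge at arbitrary rates. The same conclusion holds for likelihood acquired directions with three or more populations. It is false for covariance reduction with two populations: when the retained dimension exceeds the discarded dimension by at least two, the test over-rejects at every level, and its asymptotic size can be arbitrarily close to one. We give uniformly valid enlarged critical values for two and three populations. Whether three populations require an enlargement remains open.

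*Some key words:* Asymptotic size, Brownian motion, Central subspace, Singular hypothesis, Stochastic order, Weak identification.

## 1. Introduction

We study inference about the number of linear combinations of a vector in $\mathbb R^p$ that are needed to describe how its covariance matrix varies over $h$ populations. Cook & Forzani (2008) identified this number with the dimension of a central subspace $\mathcal C$. For normal populations with covariance matrices $\Sigma_g$, it is the smallest subspace such that

$$\operatorname{span}(\Sigma_g^{-1}-\Sigma_1^{-1})\subseteq\mathcal C,\qquad g=2,\ldots,h. \tag{1}$$

They estimated its dimension by testing $d=0,1,\ldots$ in turn, comparing a likelihood ratio statistic $\Lambda(d)$ with the chi-squared distribution given by Wilks's theorem. Their method of likelihood acquired directions (Cook & Forzani, 2009) uses the corresponding test when the reduction must also account for the means.

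Wilks's theorem applies at a fixed parameter with $\dim(\mathcal C)=d$. In practice, however, the dimension is in doubt because some differences among the populations are comparable with sampling error. The parameter is then close to a singularity of the null hypothesis. Convergence is not uniform near singularities, and the limit at a singularity can be stochastically larger or smaller than chi-squared (Drton, 2009). Mitchell, Allman & Rhodes (2019) studied the resulting distortions in phylogenetics, and Paindaveine, Remy & Verdebout (2020) examined weak identification in tests about principal component directions.

Uniform bounds are available in some related problems. The standard test for the rank of a rectangular normal mean matrix is conservative when singular values are small (Schott, 1984), as is the subset Anderson–Rubin test (Guggenberger et al., 2012). For general curved hypotheses, Andrews & Mikusheva (2016) enlarged the critical value according to the maximal curvature of the null set. Thompson (2015) bounded the distance from Brownian motion to a submanifold in terms of mean curvature, and Klartag (2017) obtained a sharp Gaussian bound for the distance to the zero set of a holomorphic map. These results do not settle the present problem. The matrices in (1) are symmetric, and the null set has unbounded curvature and nonzero mean curvature. Evaluating the likelihood at the true subspace gives a valid bound, but costs $d(p-d)$ additional degrees of freedom.

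We show in §3 that none of this cost need be paid when $h\ge4$. The tests are defined in §2, and the exact inequalities underlying the result are given in §4. Two and three populations are treated in §5, and §6 returns to the garter snake data. All proofs are in the Appendix.

Throughout, $q=p-d$ and $m=h-1$. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$. We write $A\le_{\rm st}B$ if $\operatorname{pr}(A>x)\le\operatorname{pr}(B>x)$ for all $x$. Chi-squared variables appearing in a sum are independent. A standard normal symmetric matrix has independent entries on and above its diagonal, $N(0,1)$ on it and $N(0,1/2)$ above it.

## 2. Tests of dimension

### 2·1. *The statistics*

An indicator $\iota$ allows the two methods to be treated together. For covariance reduction, $\iota=0$, and the Wishart matrix from population $g$ is written as $Z_g^TZ_g$, where $Z_g$ has $n_g$ independent $N(0,\Sigma_g)$ rows. For likelihood acquired directions, $\iota=1$, and $Z_g$ has $n_g$ independent $N(\mu_g,\Sigma_g)$ rows. The samples are independent. Let $n=\sum n_g$ and $n_*=\min n_g$.

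If $\eta$ is a basis matrix for $\mathcal S\subseteq\mathbb R^p$, let $X_g=Z_g\eta$, preceded by a column of ones when $\iota=1$. Stack the $X_g$ to form $X$, and define

$$Q(\mathcal S)=Q(X)=n\log|X^TX/n|-\sum_{g=1}^h n_g\log|X_g^TX_g/n_g|.$$

This depends only on the column space of $X$. For either method, the likelihood ratio statistic for dimension $d$ against dimension $p$ is

$$\Lambda(d)=Q(\mathbb R^p)-\max_{\dim(\mathcal S)=d}Q(\mathcal S),$$

and its nominal degrees of freedom are

$$\nu=(m-1)dq+mq(q+1)/2+\iota mq. \tag{2}$$

Let $x_\alpha$ be the upper $\alpha$ point of $\chi^2_\nu$, where $0<\alpha<1$.

### 2·2. *The null hypothesis*

For normal populations, the central subspace has dimension at most $d$ precisely when a common nonsingular transformation of the variables, linear if $\iota=0$ and affine if $\iota=1$, brings the data to the form

$$Z_g=(U_g,V_g),\qquad U_g\in\mathbb R^{n_g\times d},\quad V_g\in\mathbb R^{n_g\times q}, \tag{3}$$

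where all entries of $V_1,\ldots,V_h$ are independent standard normal variables, independent of $(U_1,\ldots,U_h)$. To obtain (3), replace the discarded variables by their standardized residuals from the common regression on the retained variables.

Our upper bounds make no use of the distribution of the $U_g$. We therefore let $H_d$ consist of all distributions admitting representation (3), requiring only that each $U_g$, with its column of ones if $\iota=1$, have full column rank almost surely. The retained variables need not be normal or have any moments. We write $\Lambda(d)\preceq W$ if, with $p$ and $h$ fixed,

$$\limsup_{n_*\to\infty}\ \sup_{H_d}\ \sup_x\,\big[\operatorname{pr}\{\Lambda(d)>x\}-\operatorname{pr}(W>x)\big]\le0.$$

## 3. Uniform validity

THEOREM 1. *Fix $p$, $h$ and $0\le d<p$. Suppose that $h\ge4$ for covariance reduction, or that $h\ge3$ for likelihood acquired directions. Then $\Lambda(d)\preceq\chi^2_\nu$. If also the ratios $n_g/n$ are bounded away from zero, then*

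$$\lim_{n_*\to\infty}\ \sup_{H_d}\operatorname{pr}\{\Lambda(d)>x_\alpha\}=\alpha.$$

The supremum is taken before the limit. Thus the theorem covers central subspaces of dimension below $d$, directions whose heterogeneity vanishes at different rates, and covariance matrices with unbounded condition numbers. The second conclusion shows that no smaller fixed critical value is valid.

Let $\widehat d$ be the first of $0,1,\ldots,p-1$ that is not rejected at level $\alpha$, or $p$ if all are rejected. Overestimation requires rejection at the true dimension, which gives the following consequence.

COROLLARY 1. *For normal populations, with $p$ and $h$ as in Theorem 1,*

$$\liminf_{n_*\to\infty}\ \inf\operatorname{pr}\{\widehat d\le\dim(\mathcal C)\}\ge1-\alpha,$$

*where $\mathcal C$ is the central subspace for the method used and the infimum is over the whole parameter space.*

No estimator can recover arbitrarily weak directions. Corollary 1 says that the sequential estimator is a lower confidence bound whatever their strength.

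## 4. Exact inequalities

When the $\Sigma_g$ are close together, $m$ standardized contrasts among the sample covariance matrices behave like independent normal symmetric matrices. In that model the bound holds without approximation.

PROPOSITION 1. *Let $Y_i=A_i+G_i$, $i=1,\ldots,m$, where the $G_i$ are independent standard normal symmetric $p\times p$ matrices. Suppose that the $A_i$ are symmetric with column spaces in a common subspace of dimension $d<p$. If $m\ge3$, then*

$$\min_{\dim(\mathcal S)=d}\ \sum_{i=1}^m\|Y_i-P_{\mathcal S}Y_iP_{\mathcal S}\|^2\le_{\rm st}\chi^2_\nu,$$

*where $\nu$ is given by (2) with $\iota=0$.*

Both Theorem 1 and Proposition 1 are proved by introducing the $q$ noise variables one at a time. At each step one variable is added to the current subspace and the least informative direction is removed. The next proposition bounds the loss at one step, conditionally on everything that came before.

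Let $\mathcal E$ and $\mathcal H$ be Euclidean spaces of dimensions $N\ge d\ge1$ and $m$. Let $F:\mathbb R^d\to\mathcal E$ be linear. For each unit vector $u\in\mathbb R^d$, let $J_u:\mathcal E\to\mathcal H$ be linear, continuous in $u$, with $\|J_u\|_{\rm op}\le1$. For $y\in\mathcal E$, $c\in\mathcal H$ and a unit vector $v\in\mathbb R^2$, write $f=Fu$ and $J=J_u$, and define

$$T(u,v)=2\|v_1f+v_2y\|^2+2\|v_1Jy+v_2c\|^2-\|v_1^2Jf+2v_1v_2Jy+v_2^2c\|^2. \tag{4}$$

Let $T$ be the minimum of (4) over $u$ and $v$. Here $F$ represents the heterogeneity of the current variables, $y$ that of their covariances with the new variable, and $c$ that of its variance.

PROPOSITION 2. *Let $\sqrt2\,y$ and $c$ be independent standard normal vectors. Then*

(i) $T\le_{\rm st}\chi^2_{N-d+m}+\tfrac12\chi^2_d$;

(ii) $T\le_{\rm st}\chi^2_{N-d+m+\ell}$, *where $\ell=\max(2d+2-N,0)$. If every $J_u$ is an isometry, one may take $\ell=\max(2d+1-N,0)$.*

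Two effects compete in (ii). Noise in the range of $F$ turns the fitted subspace, and the curvature of the model then shifts the remaining residual away from zero. The same turn allows the fit to absorb part of that residual. We show that absorption in $d+2$ coordinates compensates for the shift at every quantile, by comparing the resulting distribution with Brownian motion observed from a stopping time. In the application $N=m(d+\iota)$, which is how the number of populations enters Theorem 1.

## 5. Two or three populations

Some restriction on $h$ is necessary. For covariance reduction with two populations, define

$$s_\alpha(d,q)=\liminf_{n_*\to\infty}\ \sup\operatorname{pr}\{\Lambda(d)>x_\alpha\},$$

where the supremum is over normal populations with $\dim(\mathcal C)=d$.

THEOREM 2. *Let $h=2$ and $\iota=0$. For every $0<\alpha<1$,*

(i) *$s_\alpha(d,q)>\alpha$ whenever $d\ge q+2$;*

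(ii) *$s_\alpha(d,q)\to1$ as $d\to\infty$ with $q/d\to0$.*

The failure first occurs in this statement at $p=4$ and $d=3$. In (ii) the sample sizes diverge before the dimensions do, so the distortion is not caused by having too few observations per variable. It arises when many weak differences have the same sign and together push the sample eigenvalues of the null directions away from zero.

The following bounds provide valid tests in the cases not covered by Theorem 1.

PROPOSITION 3. *Fix $p$, $h\ge2$ and $0\le d<p$. For both methods, $\Lambda(d)\preceq\chi^2_\nu+\tfrac12\chi^2_{dq}$. For covariance reduction with $h=3$, also $\Lambda(d)\preceq\chi^2_{\nu+2q}$.*

The second bound rules out the behaviour in Theorem 2(ii) when $h=3$. Let $g_k$ be the $\chi^2_k$ density. The tail probabilities of $\chi^2_{\nu+2q}$ and $\chi^2_\nu$ differ by $2\sum_{i=1}^q g_{\nu+2i}(x)$, and Stirling's inequality bounds each of these densities by $(4\pi\nu)^{-1/2}$. Since $\nu=q(p+1)$, the uncorrected test has asymptotic size at most $\alpha+[q/\{\pi(p+1)\}]^{1/2}$, which tends to $\alpha$ as $q/d\to0$.

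## 6. Garter snakes

Cook & Forzani (2008, §7) compared six traits in two populations of snakes, reporting nominal $p$-values of $4.3\times10^{-9}$, $0.007$ and $0.12$ for $d=0,1,2$. The first needs no adjustment. The second corresponds to a statistic of about $31.7$ on $15$ degrees of freedom. Referring it to $\chi^2_{15}+\tfrac12\chi^2_5$ gives a $p$-value of about $0.02$, by a two-moment approximation. Under their Wishart model, the conclusion that at least two directions are needed therefore stands at the 5% level, without any assumption about the strength of the first direction.

## 7. Discussion

With four or more populations, weak heterogeneity does not invalidate the chi-squared test for the dimension of a covariance reducing model. With two populations it can. We have not determined whether the uncorrected test is uniformly valid for three populations, or for two populations when $1\le d\le q+1$. We expect validity for three, but our argument falls short by up to two degrees of freedom for each discarded variable.

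The results concern the global maximum of the likelihood; a local maximum gives a statistic at least as large, to which the bounds need not apply. They also require normality of the discarded residuals in (3), although the retained variables are unrestricted.

## Appendix

### *Proofs*

We begin with a deterministic inequality and a probabilistic one. The first step in the proof of Proposition A1 is a version of Banach's (1938) principle that a symmetric multilinear form attains its norm at equal arguments.

PROPOSITION A1. *Fix $u$ in (4), with $f\ne0$, and let $T_u=\min_vT(u,v)$. Suppose that $y=tf+z/\sqrt2$, where $t>0$ and $z\perp f$, and put $E=c-t^2Jf$. Then*

$$T_u\le\|z\|^2+\|c\|^2+t^2\|f\|^2. \tag{A1}$$

*If $Jf=0$, then $T_u\le\|z\|^2+\|c\|^2$. Otherwise let $e=Jf/\|Jf\|$, $\kappa=\|Jf\|/\|f\|$ and $K=\kappa^2t^2$. For every subspace $\mathcal K$ of*

$$\{(x,\ tJx/\sqrt2+\epsilon e):\ x\perp f,\ Jx\perp Jf,\ \epsilon\in\mathbb R\}, \tag{A2}$$

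*we have*

$$T_u\le\|(z,E)\|^2-\frac{K}{2+K}\|P_{\mathcal K}(z,E)\|^2. \tag{A3}$$

*Proof of Proposition A1.* For $x\in\mathcal E$, write $x'=Jx$ and $x''=(I-J^TJ)^{1/2}x$, so that $x\mapsto(x',x'')$ is an isometry. Using orthonormal coordinates in $\mathcal H$, set

$$M_i=\begin{pmatrix}f_i'&y_i'\\y_i'&c_i\end{pmatrix},\qquad Lv=v_1f''+v_2y'',\qquad \psi(v)=\sum_i\|M_iv\|^2+\|Lv\|^2.$$

For unit vectors $v,w\in\mathbb R^2$, let

$$\Phi(v,w)=\psi(v)+\psi(w)-\sum_i(w^TM_iv)^2.$$

Then $\Phi(v,v)=T(u,v)$. Write $v=a\cos\theta+b\sin\theta$ and $w=a\cos\theta-b\sin\theta$, with $a,b$ orthonormal. Since $\psi$ is quadratic and $w^TM_iv=\cos^2\theta\,a^TM_ia-\sin^2\theta\,b^TM_ib$, convexity of the square gives

$$\Phi(v,w)\ge\cos^2\theta\,\Phi(a,a)+\sin^2\theta\,\Phi(b,b)\ge T_u. \tag{A4}$$

Let $v_0=(-t,1)^T/(1+t^2)^{1/2}$. Substitution gives $\Phi(v_0,v_0)=\|(z,E)\|^2-D_1$, where

$$D_1=\frac{t^2}{1+t^2}\left\{\|z''\|^2+\frac{2}{1+t^2}\|z'+tE/\sqrt2\|^2\right\}.$$

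For a second bound, note that $\Phi(v,w)$ is the squared distance from $(M_1,\ldots,M_m,L,L)$ to the linear space of tuples $(\widetilde M_1,\ldots,\widetilde M_m,L_1,L_2)$ satisfying

$$\widetilde M_iv=0,\qquad w^T\widetilde M_i=0,\qquad L_1v=0,\qquad L_2w=0.$$

The $\widetilde M_i$ need not be symmetric. For $s\in\mathbb R$, take $v=v_0$, $w\perp(1,t+s)^T$, and

$$\widetilde M_i=f_i'(1,t+s)^T(1,t),\qquad L_1=f''(1,t),\qquad L_2=f''(1,t+s).$$

The squared distance to this tuple is $\|z\|^2/2+\|z/\sqrt2-sf\|^2+\|E-stf'\|^2$. By (A4) and $z\perp f$,

$$T_u\le\|z\|^2+s^2\|f\|^2+\|E-stf'\|^2.$$

The choice $s=-t$ proves (A1), and $s=0$ settles the case $f'=0$. Otherwise, minimizing over $s$ gives $T_u\le\|(z,E)\|^2-D_2$, where $D_2=K\langle e,E\rangle^2/(1+K)$. A weighted average of the two bounds is

$$T_u\le\|(z,E)\|^2-\frac{D}{2+K},\qquad D=(1+K)D_1+D_2.$$

It remains to prove that $K\langle\xi,(z,E)\rangle^2\le D\|\xi\|^2$ for every $\xi=(x,tx'/\sqrt2+\epsilon e)$ in (A2). For $s\in\mathbb R$, put $\bar x=x+\sqrt2\,sf/\|f\|$. Since $z\perp f$,

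$$\langle\xi,(z,E)\rangle=\langle\bar x'',z''\rangle+\langle\bar x',z'+tE/\sqrt2\rangle+(\epsilon-s\sqrt K)\langle e,E\rangle.$$

The Cauchy–Schwarz inequality yields $K\langle\xi,(z,E)\rangle^2\le D\,C(s)$, with

$$C(s)=\frac{\kappa^2+K}{1+K}\left\{\|\bar x''\|^2+\frac{1+t^2}{2}\|\bar x'\|^2\right\}+(1+K)(\epsilon-s\sqrt K)^2.$$

The conditions in (A2) imply $x'\perp f'$ and $x''\perp f''$. The expression in braces therefore equals

$$\|x''\|^2+(1+t^2)\|x'\|^2/2+s^2(2-\kappa^2+K).$$

Now $\kappa\le1$ and $(\kappa^2+K)(2-\kappa^2+K)\le(1+K)^2$, so

$$C(s)\le\|x\|^2+t^2\|x'\|^2/2+(1+K)\{s^2+(\epsilon-s\sqrt K)^2\}.$$

At $s=\epsilon\sqrt K/(1+K)$, the last term is $\epsilon^2$ and the right side is $\|\xi\|^2$. This proves (A3). $\square$

The next proof uses time inversion and the hitting probability of a ball by transient Brownian motion. It is related to Getoor's (1979) distribution for the last exit time from a ball.

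PROPOSITION A2. *Let $r\ge0$ with $r^2\sim\chi^2_d$, $d\ge1$, and let $Z\sim N(0,I_{d+2})$ be independent of $r$. For $b>0$, put $\tau=r^2/(r^2+b)$. Then, for any unit vector $e$,*

$$\|(1-\tau)^{1/2}Z+\tau^{1/2}re\|^2\le_{\rm st}\chi^2_{d+2}.$$

*Proof of Proposition A2.* Let $B_s$ be standard Brownian motion in $\mathbb R^{d+2}$, and define

$$\rho_s=\inf_{0<s'\le s}\|B_{s'}\|/s'.$$

The process $\widehat B_a=aB_{1/a}$ is also a Brownian motion, and $\rho_s=\inf_{a\ge1/s}\|\widehat B_a\|$. Starting at distance $R$ from the origin, it reaches radius $R'<R$ with probability $(R'/R)^d$. Hence $s\rho_s^2$ is distributed as the product of independent $\chi^2_{d+2}$ and $\operatorname{Beta}(d/2,1)$ variables. That is, $s\rho_s^2\sim\chi^2_d$.

The process $\rho_s$ is adapted to $B$, continuous and nonincreasing, and it diverges as $s\downarrow0$ by transience of $\widehat B$. Thus

$$\sigma=\inf\{s\in(0,1):\rho_s^2\le b/(1-s)\}$$

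is a stopping time in $(0,1)$, and

$$\operatorname{pr}(\sigma>s)=\operatorname{pr}\{s\rho_s^2>bs/(1-s)\}=\operatorname{pr}\{\chi^2_d>bs/(1-s)\}.$$

We may therefore take $r^2=b\sigma/(1-\sigma)$, so that $\tau=\sigma$. Then

$$\|B_\sigma\|^2\ge\sigma^2\rho_\sigma^2=\tau r^2.$$

By the strong Markov property, $B_1=B_\sigma+(1-\tau)^{1/2}Z$, with $Z$ standard normal and independent of the past at $\sigma$. Condition on that past. A noncentral chi-squared distribution increases stochastically with its noncentrality, so the variable in the proposition is stochastically at most $\|B_1\|^2\sim\chi^2_{d+2}$. $\square$

*Proof of Proposition 2.* If $Fu=0$ for a unit vector $u$, then $v=(1,0)^T$ gives $T\le2\|J_uy\|^2\le_{\rm st}\chi^2_m$, which implies both conclusions. Suppose that $F$ is injective, and let $\mathcal D$ be the orthogonal complement of its range. Almost surely there is a unique representation

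$$y=tFu+z/\sqrt2,\qquad t>0,\quad\|u\|=1,\quad z\in\mathcal D.$$

Put $r=\sqrt2\,t\|Fu\|$. The length and direction of a standard normal vector are independent. Hence $u,r,z,c$ are independent, $r^2\sim\chi^2_d$, and $(z,c)$ is standard normal in $\mathcal D\oplus\mathcal H$, which has dimension $N-d+m$. Conclusion (i) follows from (A1).

For (ii), condition on $u$. By Proposition A1 we may assume that $Jf\ne0$. Restricting $x$ to $\mathcal D$ in (A2) gives a subspace of $\mathcal D\oplus\mathcal H$ containing $(0,e)$. Its dimension $k_0$ does not depend on $r$ and is at least $N-d$. If $J$ is an isometry, the condition $Jx\perp Jf$ is automatic and $k_0=N-d+1$. Within this subspace choose $\mathcal K$, depending only on $u$ and $r$, to contain $(0,e)$ and have dimension $k=\min(k_0,d+2)$.

With $b=4\|f\|^2/\kappa^2$, we have

$$\tau=\frac{K}{2+K}=\frac{r^2}{r^2+b},\qquad(1-\tau)\|t^2Jf\|^2=\tau r^2.$$

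Thus (A3) becomes

$$T\le\|P_{\mathcal K^\perp}(z,c)\|^2+\|(1-\tau)^{1/2}P_{\mathcal K}(z,c)-\tau^{1/2}r(0,e)\|^2.$$

Given $r$, the two terms are independent and the first is $\chi^2_{N-d+m-k}$. Since this distribution does not involve $r$, they remain independent when $r$ is integrated out. Adding $(1-\tau)\chi^2_{d+2-k}$ to the second term increases it and gives it the distribution in Proposition A2. Hence, given $u$,

$$T\le_{\rm st}\chi^2_{N-d+m-k}+\chi^2_{d+2}.$$

Finally, $d+2-k\le\ell$. $\square$

*Proof of Proposition 1.* The case $d=0$ is immediate. Otherwise rotate so that the $A_i$ are supported on the first $d$ coordinates, and write $Q_0(\mathcal S)=\sum_i\|P_{\mathcal S}Y_iP_{\mathcal S}\|^2$. Let $e_k$ be the $k$th coordinate vector, and identify $\mathbb R^k$ with the span of $e_1,\ldots,e_k$.

Start with $\mathcal S_0=\mathbb R^d$. Choose $\mathcal S_j$, as a measurable function of the first $d+j$ rows and columns, to maximize $Q_0$ over the $d$-dimensional subspaces of $\mathcal S_j^+=\mathcal S_{j-1}\oplus\operatorname{span}(e_{d+j})$. Put $\Lambda_j=Q_0(\mathbb R^{d+j})-Q_0(\mathcal S_j)$. The statistic in the proposition is at most $\Lambda_q$, and $\Lambda_0=0$.

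Condition on the leading $(d+j-1)\times(d+j-1)$ blocks, and let $\eta$ be an orthonormal basis matrix for $\mathcal S_{j-1}$. Removing a unit direction $w$ from a symmetric matrix $M$ reduces its squared norm by $2\|Mw\|^2-(w^TMw)^2$. Therefore $Q_0(\mathcal S_j^+)-Q_0(\mathcal S_j)$ is the variable $T$ of (4), with $N=md$ and

$$(Fu)_i=\eta^TY_i\eta u,\quad y_i=\eta^TY_ie_{d+j},\quad c_i=e_{d+j}^TY_ie_{d+j},\quad(J_uy)_i=u^Ty_i.$$

The remaining part of $\Lambda_j-\Lambda_{j-1}$ comes from the entries between $e_{d+j}$ and $\mathbb R^{d+j-1}\cap\mathcal S_{j-1}^\perp$. It is an independent $\chi^2_{m(j-1)}$ variable.

If $d\ge2$, then $N\ge2d+2$. If $d=1$, then $J_u$ is an isometry and $N\ge3$. Thus $\ell=0$ in Proposition 2. Successive conditioning bounds $\Lambda_q$ by a chi-squared variable with $\sum_{j=1}^q(md-d+mj)=\nu$ degrees of freedom. $\square$

For the actual likelihood, the retained variables can differ greatly among the populations. The next result shows that (4) still bounds each step, with a uniformly negligible error.

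PROPOSITION A3. *Fix $d\ge1$, $j\ge1$ and $C<\infty$. Let $X^+$ be a nonrandom $n\times(d+\iota+j-1)$ matrix whose $h$ row blocks have full column rank and whose first column consists of ones if $\iota=1$. Let $X$ comprise its first $d+\iota$ columns, and suppose that $Q(X^+)-Q(X)\le C$. For $V\sim N(0,I_n)$, define*

$$\Delta=Q(X^+,V)-Q(X^+)+Q(X)-\max_{\widetilde X}Q(\widetilde X),$$

*where $\operatorname{span}(\widetilde X)$ ranges over the hyperplanes of $\operatorname{span}(X,V)$, required to contain the vector of ones if $\iota=1$. Then, as $n_*\to\infty$, uniformly in $X^+$,*

$$\Delta\le T+W+o_p(1).$$

*Here $T$ is as in Proposition 2 with $N=m(d+\iota)$, and $W\sim\chi^2_{m(j-1)}$ is independent of $T$. If $d=1$ and $\iota=0$, the $J_u$ are isometries.*

*Proof of Proposition A3.* All stochastic orders of magnitude below are uniform in $X^+$.

*Step 1: the normal variables.* Let $\mathcal B\subseteq\mathbb R^n$ be the direct sum of the spaces $\operatorname{span}(X_g)$, and let $\mathcal E=\mathcal B\cap\operatorname{span}(X)^\perp$. Then $\dim(\mathcal E)=m(d+\iota)$. Define $\mathcal B^+$ and $\mathcal E^+$ in the same way from $X^+$, and put $y=P_{\mathcal E}V/\sqrt2$.

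The residual sums of squares of the $V_g$ on the $X_g^+$ are independent chi-squared variables. Let $\gamma_g$ be their standard normal quantile transforms. Let $\mathcal H\subseteq\mathbb R^h$ be the hyperplane orthogonal to $a_0=\{(n_g/n)^{1/2}\}_g$, and put $c=P_{\mathcal H}\gamma$. Then $c$ is standard normal and independent of $P_{\mathcal B^+}V$, and

$$\|V_g\|^2=n_g+(2n_g)^{1/2}\{\gamma_g+o_p(1)\}.$$

For an additional column $x$, let $R_g$ be the residual sum of squares of $x_g$ on $X_g$. The pooled residual sum of squares is $R=\sum R_g+\|P_{\mathcal E}x\|^2$. Taking Schur complements and using concavity of the logarithm,

$$Q(X,x)-Q(X)=n\log(R/n)-\sum_gn_g\log(R_g/n_g)\ge n\frac{\|P_{\mathcal E}x\|^2}{\|x\|^2}. \tag{A5}$$

In particular, adding columns never decreases $Q$. When $x=V$, we have $R_g=\|V_g\|^2+O_p(1)$, and expansion of the logarithms gives

$$Q(X,V)-Q(X)=\|P_{\mathcal E}V\|^2+\|c\|^2+o_p(1). \tag{A6}$$

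The same expansion, with the same $c$, holds for $X^+$ and $\mathcal E^+$.

*Step 2: the variables already discarded.* Let $\mathcal A=\operatorname{span}(X^+)$. By (A5), monotonicity of $Q$ and the assumed bound, $\|P_{\mathcal E}P_{\mathcal A}\|_{\rm op}^2\le C/n$. Thus $\mathcal A\cap\mathcal E=\{0\}$ for large $n$, and

$$\|P_{\mathcal A+\mathcal E}-P_{\mathcal A}-P_{\mathcal E}\|_{\rm op}\to0.$$

Let $\mathcal F=\mathcal B^+\cap(\mathcal A+\mathcal E)^\perp$, which has dimension $m(j-1)$, and put $W=\|P_{\mathcal F}V\|^2$. Then $W,y,c$ are independent. Since $P_{\mathcal E^+}=P_{\mathcal B^+}-P_{\mathcal A}$ and $\mathcal B^+$ has fixed dimension, (A6) gives

$$\Delta=W+Q(X,V)-\max_{\widetilde X}Q(\widetilde X)+o_p(1). \tag{A7}$$

*Step 3: the maps $F$ and $J_u$.* Change basis so that $X^TX=nI$, preserving the column of ones if present, and let $\Omega_g=X_g^TX_g/n_g$. Regard $u\in\mathbb R^d$ as a vector in $\mathbb R^{d+\iota}$, with first coordinate zero if $\iota=1$. Define $f=Fu$ by its blocks

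$$f_g=X_g(I-\Omega_g^{-1})u/\sqrt2.$$

Then $f\in\mathcal E$, because $\sum n_g(\Omega_g-I)=0$. For unit $u$, put $\omega_g=u^T\Omega_gu$, and define maps on $\mathcal E$ by

$$(Hx)_g=u^TX_g^Tx_g/n_g^{1/2},\qquad(\widetilde Jx)_g=(Hx)_g/\omega_g^{1/2}.$$

The map $\widetilde J$ has norm at most one, and is an isometry if $d=1$ and $\iota=0$. Moreover, $(\widetilde Jf)_g=(n_g/2)^{1/2}(\omega_g-1)/\omega_g^{1/2}$, so

$$\max_g|\omega_g^{1/2}-1|\le(2/n_*)^{1/2}\|f\|. \tag{A8}$$

The range of $\widetilde J$ is orthogonal to the unit vector $a_u=\{(n_g\omega_g/n)^{1/2}\}_g$. Let $O_u$ be the rotation in the plane of $a_u$ and $a_0$ that takes $a_u$ to $a_0$. Both vectors have positive entries, so $O_u$ is continuous in $u$. Also $\|O_u-I\|_{\rm op}=\|a_u-a_0\|$, which is at most the left side of (A8). Therefore $J=J_u=O_u\widetilde J$ maps into $\mathcal H$, has norm at most one, and satisfies

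$$\|H-J\|_{\rm op}\le3\|f\|/n_*^{1/2}. \tag{A9}$$

Let $(u,v)$ minimize (4). The last vector in (4) equals $v_1J(v_1f+v_2y)+v_2(v_1Jy+v_2c)$. The Cauchy–Schwarz inequality, and comparison with $v=(0,1)^T$, give

$$\|v_1f+v_2y\|^2\le T\le2\|y\|^2+\|c\|^2.$$

Hence $\|v_1f\|=O_p(1)$, however large $f$ may be. By (A9),

$$|v_1|\,\|H-J\|_{\rm op}=o_p(1). \tag{A10}$$

*Step 4: removing one direction.* Let $\widetilde V$ be the residual of $V$ on $X$, scaled to have squared length $n$. Put

$$\Gamma_g=(X_g,\widetilde V_g)^T(X_g,\widetilde V_g)/n_g,\qquad w=(v_1u^T,v_2)^T,\qquad\varepsilon_g=(\Gamma_g-I)w.$$

Then $\sum n_g\Gamma_g=nI$, so $\sum n_g\varepsilon_g=0$. If $w_0$ is an orthonormal completion of $w$, the matrix $\widetilde X=(X,\widetilde V)w_0$ is admissible. The identity $|w_0^T\Gamma_gw_0|=|\Gamma_g|\,w^T\Gamma_g^{-1}w$ gives

$$Q(X,V)-Q(\widetilde X)=\sum_gn_g\log(1-w^T\varepsilon_g+\varepsilon_g^T\Gamma_g^{-1}\varepsilon_g). \tag{A11}$$

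By Step 1,

$$\widetilde y=P_{\mathcal E}\widetilde V/\sqrt2=y+o_p(1),\qquad\widetilde c_g=(n_g/2)^{1/2}(\|\widetilde V_g\|^2/n_g-1)=c_g+o_p(1).$$

Split $\varepsilon_g$ into its first $d+\iota$ coordinates $\varepsilon_{g1}$ and its last coordinate $\varepsilon_{g2}$. Since $\varepsilon_{g1}=\sqrt2\,X_g^T(v_1f+v_2\widetilde y)_g/n_g$, we have the exact identities

$$\begin{aligned}
\sum_gn_g\varepsilon_{g1}^T\Omega_g^{-1}\varepsilon_{g1}&=2\|v_1f+v_2\widetilde y\|^2,\\
(n_g/2)^{1/2}\varepsilon_{g2}&=(v_1H\widetilde y+v_2\widetilde c)_g,\\
(n_g/2)^{1/2}w^T\varepsilon_g&=(v_1^2Hf+2v_1v_2H\widetilde y+v_2^2\widetilde c)_g.
\end{aligned}$$

By (A10) and $\|v_1f\|=O_p(1)$, the right sides are $O_p(1)$, and they change by $o_p(1)$ when $H,\widetilde y,\widetilde c$ are replaced by $J,y,c$.

Multiplying $\Gamma_g$ on both sides by $\operatorname{diag}(\Omega_g^{-1/2},1)$ gives $I+o_p(1)$, since the resulting off-diagonal block has norm $(2/n_g)^{1/2}\|\widetilde y_g\|$. Consequently

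$$\varepsilon_g^T\Gamma_g^{-1}\varepsilon_g=\{1+o_p(1)\}(\varepsilon_{g1}^T\Omega_g^{-1}\varepsilon_{g1}+\varepsilon_{g2}^2).$$

Expand the logarithms in (A11). The terms $n_gw^T\varepsilon_g$ sum to zero, leaving

$$\sum_gn_g\{\varepsilon_{g1}^T\Omega_g^{-1}\varepsilon_{g1}+\varepsilon_{g2}^2-(w^T\varepsilon_g)^2/2\}+o_p(1)=T+o_p(1).$$

Together with (A7), this proves the result. $\square$

*Proof of Theorem 1 and Proposition 3.* By invariance we may use the coordinates in (3). If $d=0$, adding the columns successively and applying expansion (A6) conditionally gives the limit $\chi^2_\nu$, and the null distribution involves no parameters.

For $d\ge1$, define $\mathcal S_j$ and $\Lambda_j$ as in the proof of Proposition 1, with $Q$ in place of $Q_0$. They depend only on the first $d+j$ columns of the data, and $\Lambda(d)\le\Lambda_q$. Given the first $d+j-1$ columns, $\Lambda_j-\Lambda_{j-1}$ is the variable $\Delta$ of Proposition A3, with $Q(X^+)-Q(X)=\Lambda_{j-1}$.

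Let $N=m(d+\iota)$. Take independent variables $W_1,\ldots,W_q$ with either

$$W_j\sim\chi^2_{N-d+mj+\ell}\quad\text{for all }j,\qquad\text{or}\qquad W_j\sim\chi^2_{N-d+mj}+\tfrac12\chi^2_d\quad\text{for all }j.$$

Their distribution functions are uniformly continuous. On the event $\Lambda_{j-1}\le C$, Propositions 2 and A3 therefore bound the conditional probability that $\Lambda_j-\Lambda_{j-1}>x$ by $\operatorname{pr}(W_j>x)+o(1)$, uniformly in $x$ and in the conditioning data.

Suppose inductively that $\Lambda_{j-1}\preceq W_1+\cdots+W_{j-1}$. Integrating the conditional bound gives, uniformly in $x$ and over $H_d$,

$$\operatorname{pr}(\Lambda_j>x)\le\operatorname{pr}(W_1+\cdots+W_j>x)+\operatorname{pr}(W_1+\cdots+W_{j-1}>C)+o(1).$$

Letting $C\to\infty$ completes the induction. Since $\sum_{j=1}^q(N-d+mj)=\nu$,

$$\Lambda(d)\preceq\chi^2_{\nu+q\ell},\qquad\Lambda(d)\preceq\chi^2_\nu+\tfrac12\chi^2_{dq}.$$

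If $\iota=1$ and $m\ge2$, then $N\ge2d+2$ and $\ell=0$. If $\iota=0$ and $m\ge3$, then $\ell=0$ as in Proposition 1. If $\iota=0$ and $m=2$, then $\ell\le2$. This proves all the upper bounds.

For the equality in Theorem 1, fix normal populations whose central subspace has dimension exactly $d$. The null model is a smooth manifold of codimension $\nu$ at this point. Wilks's theorem gives limiting rejection probability $\alpha$ along every subsequence on which the ratios $n_g/n$ converge to positive limits. $\square$

*Proof of Theorem 2.* Let $\delta=(2/n_1+2/n_2)^{1/2}$ and $A=\lambda\operatorname{diag}(I_d,0)$, with $\lambda>0$ fixed. Take $\Sigma_1=I$ and $\Sigma_2=I+\delta A$, so that $\dim(\mathcal C)=d$. The difference of the sample covariance matrices, divided by $\delta$, is a matrix $Y_n$ converging in distribution to $Y=A+G$, where $G$ is standard normal symmetric. Expansion of the log determinants gives $Q(\mathcal S)=\|P_{\mathcal S}Y_nP_{\mathcal S}\|^2+o_p(1)$, uniformly in $\mathcal S$. Hence $\Lambda(d)$ converges to $T_\lambda$, the sum of the $q$ smallest squared eigenvalues of $Y$, and

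$$s_\alpha(d,q)\ge\operatorname{pr}(T_\lambda>x_\alpha).$$

Here $\nu=q(q+1)/2$. Partition $G$ into diagonal blocks $G_0$ and $C$, of orders $d$ and $q$, and upper right block $B$. Put $W=B^TB$.

For (i), let $\lambda\to\infty$ with $d$ and $q$ fixed. The event $\|G\|>\log\lambda$ has probability $o(\lambda^{-2})$. Outside it, the $q$ eigenvalues nearest zero have an invariant subspace spanned by $(-R^T,I)^T$, where $R=O(\lambda^{-1}\log\lambda)$ and

$$(\lambda I+G_0)R-B=R(C-B^TR).$$

Thus $R=B/\lambda+(BC-G_0B)/\lambda^2+O(\lambda^{-3}\log^3\lambda)$. In an orthonormal basis of that subspace, $Y$ acts as the symmetric matrix

$$(I+R^TR)^{1/2}(C-B^TR)(I+R^TR)^{-1/2}=M+O(\lambda^{-3}\log^4\lambda),$$

where

$$M=C-\frac W\lambda+\frac{B^TG_0B}{\lambda^2}-\frac{WC+CW}{2\lambda^2}.$$

It follows that $T_\lambda=\|M\|^2+o(\lambda^{-2})$ outside the excluded event.

Given $B$ and $G_0$ of norm at most $\log\lambda$, the matrix $M$ is normal in the $\nu$-dimensional space of symmetric matrices, with some mean $\mu$ and covariance $I+\Psi$. The map $C\mapsto WC+CW$ on this space has trace $(q+1)\operatorname{tr}(W)$, so

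$$\|\mu\|^2+\operatorname{tr}(\Psi)=\lambda^{-2}\{\operatorname{tr}(W^2)-(q+1)\operatorname{tr}(W)\}+o(\lambda^{-2}).$$

Expand the normal density and integrate over the complement of a centred ball. By spherical symmetry, the conditional probability that $\|M\|^2>x$ is

$$\operatorname{pr}(\chi^2_\nu>x)+g_{\nu+2}(x)\{\|\mu\|^2+\operatorname{tr}(\Psi)\}+O(\|\mu\|^3+\|\mu\|\|\Psi\|+\|\Psi\|^2),$$

uniformly in $x$. The remainder is $o(\lambda^{-2})$. Since $E\{\operatorname{tr}(W)\}=dq/2$ and $E\{\operatorname{tr}(W^2)\}=dq(d+q+1)/4$,

$$\operatorname{pr}(T_\lambda>x_\alpha)=\alpha+\frac{dq(d-q-1)}{4\lambda^2}\,g_{\nu+2}(x_\alpha)+o(\lambda^{-2}).$$

This exceeds $\alpha$ for large $\lambda$ when $d\ge q+2$.

For (ii), take $\lambda=4\sqrt d$. We use standard bounds for Gaussian matrices (Davidson & Szarek, 2001). A standard normal symmetric matrix of order $k$ has operator norm at most $(2k)^{1/2}+O_p(1)$, and the smallest singular value of $\sqrt2\,B$ is at least $\sqrt d-\sqrt q-O_p(1)$. As $q/d\to0$, with probability tending to one,

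$$\|G\|_{\rm op}\le2\sqrt d,\qquad W\ge0.45\,dI,\qquad\|C\|_{\rm op}\le\sqrt d/100.$$

On this event, $Y$ has $d$ eigenvalues of at least $2\sqrt d$. The leading block of $Y+(\sqrt d/20)I$ is positive definite with operator norm at most $7\sqrt d$, so its Schur complement is at most

$$(1/100+1/20-0.45/7)\sqrt d\,I<0.$$

The other $q$ eigenvalues of $Y$ therefore lie below $-\sqrt d/20$, and $T_\lambda\ge qd/400$. Markov's inequality gives $x_\alpha\le\nu/\alpha=o(qd)$, so the rejection probability tends to one. $\square$
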